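# The Price of Standardising Features in Maximum Margin Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum margin preference learning depends on the scales of the features, and these are usually estimated from the inputs themselves. We ask what this does to the accuracy of the learned relation. With $n$ features, $m$ consistent random comparisons and a scaling fixed in advance, the worst-case error has the optimal order $n/m$. Dividing each feature by its observed range preserves this rate. We show that dividing by the observed standard deviation does not: for $n\ge 6$ and all sufficiently large $m$, the worst-case error has order exactly $(n\log\log m)/m$. The upper bound needs no moment assumptions, and covers all scalings that are polynomials in sample sums. It rests on a result showing that a sum of independent, identically distributed vectors hides all but polylogarithmically many of its terms from semialgebraic tests. We also find the rates for the worst rescale-optimal vector and for the cautious relation that quantifies over all rescalings.

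## 1 Introduction

A user's preferences are often learned from pairwise comparisons, by fitting a linear utility function that satisfies the comparisons with maximum margin [Joachims, 2002]. This method has a strong statistical justification. Suppose that $m$ comparisons over $n$ features are drawn independently from a distribution that agrees with some linear utility. Then the expected error of the maximum margin vector is at most $n/(m+1)$ [Vapnik and Chervonenkis, 1974]. Bousquet *et al.* [2020] proved the corresponding high-probability bound, and no learner achieves a better order [Ehrenfeucht *et al.*, 1989].

These guarantees take the scales of the features as given. In practice the features are normalised first, most commonly by *standardisation*, which divides each by its sample standard deviation. Wilson and Montazery [2016] point out that a scaling based on the inputs can make the learned relation very sensitive to which inputs arrive. This leads them to the *rescale-optimal* vectors, those that have maximum margin under some scaling, and to a cautious relation that keeps only the preferences on which all these vectors agree (see also [Montazery and Wilson, 2021]).

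A normalisation rule is a way of selecting one rescale-optimal vector. We ask whether the sensitivity of this selection has a statistical price: *is maximum margin learning still optimal after the features have been standardised?*

It is not, and the price is a factor of $\log\log m$. Table 1 lists the worst-case expected errors.

| Scaling | Error | Source |
|---|---|---|
| Fixed in advance | $\Theta(n/m)$ | classical |
| Observed range | $\Theta(n/m)$ | Proposition 1 |
| Observed standard deviation | $\Theta((n/m)\log\log m)$, if $m\ge 2^n$ | Theorems 1 and 4 |
| Worst rescale-optimal vector | $\Theta((n/m)\log(m/n))$ | Theorem 2 |
| Cautious relation, counting failure to infer as an error | $\Theta(1)$ | Theorem 2 |

*Table 1: Rates for $n\ge6$ and $m/n$ at least a universal constant. Corollary 1 gives bounds for standardisation without the condition $m\ge2^n$.*

To our knowledge, the best distribution-free bound in terms of $n$ and $m$ previously available for the standardised learner is $O((n/m)\log(m/n))$, which holds for every consistent weight vector [Blumer *et al.*, 1989]. Kontorovich and Larsen [2026], following Zhivotovskiy and Hanneke [2018], show that this is tight for the worst consistent vector. Their adversary inspects the sample and errs on points that are missing from it. We use the same missing-point scheme, and the new difficulty is to make the sample variances find the missing points. Normalisation rules have also been compared empirically [de Amorim *et al.*, 2023], and data-dependent preprocessing is known to bias cross-validation [Moscovich and Rosset, 2022].

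Section 2 defines the scaling rules and deals with the range rule. Section 3 proves the lower bounds. Section 4 proves the result on sums, which Section 5 uses to derive the upper bound. Two standard facts are stated in the appendix.

## 2 Scalings Estimated from the Inputs

This section sets out the model and the basic properties of maximum margin vectors that we need.

### 2.1 Basic Terminology

We write $\mathbb R^n_+$ for the set of strictly positive vectors, $\odot$ for pointwise multiplication, and $d^{-1}$ for the pointwise inverse of $d\in\mathbb R^n_+$. The letters $c$ and $C$ denote positive universal constants, which may change between occurrences.

A *comparison* is a pair $x=(\alpha,\beta)$ of vectors in $\mathbb R^n$, meaning that $\alpha$ is preferred to $\beta$. Its *input vector* is $\lambda(x)=\alpha-\beta$. A *sample* is a finite sequence $S$ of comparisons, with input vectors $\lambda_1,\lambda_2,\dots$. It is *consistent* if
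$$G(S)=\{w\in\mathbb R^n : w\cdot\lambda_i\ge1\text{ for all }i\}$$
is non-empty. We say that $x$ *violates* $w$ if $w\cdot\lambda(x)<1$.

For consistent $S$ and $d\in\mathbb R^n_+$, let $w(S,d)$ be the unique minimiser of $\sum_j d(j)w(j)^2$ over $G(S)$. This is the maximum margin vector obtained after dividing feature $j$ by $\sqrt{d(j)}$, expressed in the original units. The rescale-optimal vectors are exactly the vectors $w(S,d)$ with $d\in\mathbb R^n_+$ [Wilson and Montazery, 2016, Lemma 1 and Proposition 1]. The cautious relation is given by $\alpha\gg_S\beta$ if and only if $w\cdot(\alpha-\beta)>0$ for every rescale-optimal $w$.

A distribution $P$ on comparisons is *consistent* if some $w^*$ satisfies $w^*\cdot\lambda(x)>0$ almost surely. The *error* of $w$ is
$$\mathrm{err}(w)=P\{x: w\cdot\lambda(x)\le0\}.$$
We write $S\sim P^m$ for a sample of $m$ independent draws.

### 2.2 Scaling Rules

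A scaling rule computes $d$ from $S$, and the learner returns $w(S,d)$. A sample of $m$ comparisons contains $2m$ values of each feature $j$. The *range rule* takes $d(j)$ to be the square of their range, and *standardisation* takes $d(j)$ to be their variance. If the feature is constant on the sample, we set $d(j)=1$.

**Definition 1 (sum-based rule)** *A sum-based rule of size $r$ consists of a measurable map $f$ from comparisons to $\mathbb R^r$, and polynomials $g_1,\dots,g_n$ on $\mathbb R^r$ of degree at most $r$. These may depend on $m$. For $z\in\mathbb R^r$, let $d_z(j)=g_j(z)$ if this is positive, and $d_z(j)=1$ otherwise. The rule returns $w(S,d_{F(S)})$, where $F(S)$ is the sum of $f(x)$ over the terms $x$ of $S$.*

Standardisation is sum-based, with $r=2n$ and
$$f(\alpha,\beta)=(\alpha+\beta,\ \alpha\odot\alpha+\beta\odot\beta),\qquad g_j(z)=\frac{z(n+j)}{2m}-\Big(\frac{z(j)}{2m}\Big)^2 .$$
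Division by the root mean square, or by the mean absolute value, is also sum-based.

**Example 1:** Represent an input vector $\lambda$ by the comparison $(\lambda/2,-\lambda/2)$, so that standardisation makes $d$ proportional to $\sum_i\lambda_i\odot\lambda_i$. The single input $(1,1)$ gives $w=(\frac12,\frac12)$. Adding the input $(7,1)$ gives $d\propto(50,2)$ and $w=(\frac1{26},\frac{25}{26})$. The new constraint is slack at both vectors, yet it reverses the preference between $(2,0)$ and $(0,1)$. This cannot happen with a fixed scaling.

### 2.3 Fixed Scalings and the Range Rule

The first lemma is the Karush–Kuhn–Tucker condition combined with Carathéodory's theorem for cones.

**Lemma 1** *A vector $w\in G(S)$ equals $w(S,d)$ if and only if there is a set $B$ of positions in $S$ such that the $\lambda_i$, for $i\in B$, are linearly independent, satisfy $w\cdot\lambda_i=1$, and have $d\odot w$ as a non-negative linear combination.*

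We call such a $B$ a *basis*. It has at most $n$ elements. If a sample $S'$ includes the comparisons in $B$ and contains no violator of $w(S,d)$, then $w(S',d)=w(S,d)$. The classical leave-one-out argument therefore covers the range rule.

**Proposition 1** *For consistent $P$ and $S\sim P^m$, the range rule has expected error at most $3n/(m+1)$.*

**Proof:** Draw $m+1$ comparisons. Mark at most $2n$ that contain the extreme values of the features, and mark a basis. Deleting an unmarked comparison changes neither $d$ nor the learned vector, so the deleted comparison is predicted correctly. The result follows by exchangeability. □

For standardisation, every comparison can affect $d$, and this argument fails. We will later use the following count, proved by the method of Clarkson and Shor [1989].

**Lemma 2** *Fix $d$ and a consistent sample $T$. There are at most $2^{n+k}$ sets $V$ of $k$ positions such that every comparison in $V$ violates $w(T-V,d)$.*

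**Proof:** Such a $V$ is exactly the set of violators in $T$ of $w_V=w(T-V,d)$, so the vectors $w_V$ are distinct. Form $T'$ by keeping each position of $T$ independently with probability $\frac12$. With probability at least $2^{-n-k}$, it includes a given basis of $T-V$ and avoids $V$, in which case $w(T',d)=w_V$. These events are disjoint for distinct $V$. □

## 3 Lower Bounds

The construction has $K$ rare inputs, one of which is likely to be missing from the sample. The ratio of two variances records, as the digits of a number, how often each rare input was seen. Other inputs, too short to disturb the variances, shape $G(S)$ so that each likely ratio selects a vector that errs on a missing input. A sample can hold enough of these inputs to decode $\sqrt{\log m}$ digits, and this produces the double logarithm.

Throughout this section a vector $\lambda$ stands for the comparison $(\lambda/2,-\lambda/2)$.

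### 3.1 Prescribing Rescale-Optimal Vectors

Fix positive integers $m$ and $K$, and any real $R>0$. Define vectors in $\mathbb R^6$ by
$$\gamma_0=(R,R,R,R,R,R),\qquad \gamma_k=(m^k,-m^k,0,1,-k,k^2)\quad(1\le k\le K).$$
The next lemma uses the characterisation in Theorem 3 of Wilson and Montazery [2016] in reverse. We choose the desired vectors first, and then use their certificates of rescale-optimality as inputs.

**Lemma 3** *Let $d_1,\dots,d_Q\in\mathbb R^6_+$ satisfy $d_p(1)=d_p(2)$, with the ratios $d_p(1)/d_p(3)$ pairwise distinct. Let $l_1,\dots,l_Q\in\{1,\dots,K\}$ be arbitrary. Then there exist $u_p,\mu_p\in\mathbb R^6$ such that:*

*(i) $\mu_p$ is a positive multiple of $d_p\odot u_p$, with $\mu_p\cdot u_p=1$ and $\mu_p\cdot u_{p'}>1$ for $p'\ne p$;*

*(ii) $u_p\cdot\gamma_{l_p}<0$, and $u_p\cdot\gamma_k>0$ for every other $k\in\{0,\dots,K\}$;*

*(iii) some $w^*$ has positive dot product with every $\mu_p$ and every $\gamma_k$.*

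**Proof:** We may assume $d_p(3)=1$. The numbers $a_p=(2d_p(1))^{1/4}$ are distinct. For integers $l\ge0$, let $\omega_l=(l^2-\frac12,\,2l,\,1)$. Put
$$u_p=(1/a_p,\ 1/a_p,\ a_p,\ \epsilon\omega_{l_p}),\qquad w^*=(1,1,1,\epsilon\omega_0),\qquad \mu_p=\frac{d_p\odot u_p}{(d_p\odot u_p)\cdot u_p}.$$
When $\epsilon=0$ we have $d_p\odot u_p=(a_p^3/2,\,a_p^3/2,\,a_p,0,0,0)$. Thus $\mu_p\cdot w^*>0$ and, for $p'\neq p$,
$$(d_p\odot u_p)\cdot(u_{p'}-u_p)=\frac{a_p}{a_{p'}}(a_p-a_{p'})^2>0 .$$
These finitely many strict inequalities persist for some $\epsilon>0$, which we fix. This proves (i), and (iii) for the $\mu_p$.

For $k\ge1$,
$$u_p\cdot\gamma_k=\epsilon\big((k-l_p)^2-\tfrac12\big),\qquad w^*\cdot\gamma_k=\epsilon\big(k^2-\tfrac12\big).$$
The coordinates of $\omega_l$ sum to $(l+1)^2-\frac12>0$, so $u_p\cdot\gamma_0$ and $w^*\cdot\gamma_0$ are positive. This gives (ii) and the rest of (iii). □

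**Lemma 4** *In the setting of Lemma 3, the following holds for all sufficiently small $\kappa>0$ and all $p$. Let $S$ be a sample made up of vectors among $\gamma_0,\dots,\gamma_K,\kappa\mu_1,\dots,\kappa\mu_Q$, which contains $\kappa\mu_p$ but not $\gamma_{l_p}$. Suppose that $d-d_p$ is a sum of at most $m$ terms (possibly none) of the form $\kappa^2\mu_{p'}\odot\mu_{p'}$. Then $w(S,d)\cdot\gamma_{l_p}<0$.*

**Proof:** Let $u$ be the multiple of $d^{-1}\odot\mu_p$ with $\mu_p\cdot u=1$. As $\kappa\to0$, the permitted vectors $d$ tend uniformly to $d_p$, and so $u\to u_p$. For small $\kappa$ we therefore have $\mu_{p'}\cdot u\ge1$ for all $p'$, $u\cdot\gamma_k\ge\kappa$ for $k\ne l_p$, and $u\cdot\gamma_{l_p}<0$. Hence $u/\kappa\in G(S)$. Lemma 1, with the single basis vector $\kappa\mu_p$, gives $w(S,d)=u/\kappa$. □

We also need a coupon collector estimate.

**Lemma 5** *Let $t=\frac14\ln K\le m/2$. If $K$ distinct outcomes each have probability $t/m$, then the probability that all of them occur in $m$ independent draws is at most $K^{-1/2}$.*

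**Proof:** Let $X$ count those that do not occur. Then $\mathbb EX=K(1-t/m)^m\ge Ke^{-2t}=\sqrt K$. Since $(1-2t/m)^m\le(1-t/m)^{2m}$, we have $\mathrm{Var}\,X\le\mathbb EX$. Chebyshev's inequality gives $\Pr(X=0)\le1/\mathbb EX$. □

### 3.2 Standardisation

**Theorem 1** *For all $n\ge6$ and $m\ge Cn$ there is a consistent, finitely supported $P$ such that, with probability at least $0.9$ over $S\sim P^m$, the vector $\hat w$ learned with standardisation satisfies*
$$\mathrm{err}(\hat w)\ge c\,\frac nm\ln\ln\frac mn .$$

**Proof:** Let
$$q=\lfloor n/6\rfloor,\qquad h=m/q,\qquad K=\lfloor\sqrt{\ln h}\rfloor,\qquad t=\tfrac14\ln K.$$
By the choice of $C$, we may assume that $h$ is large.

*Patterns.* A *pattern* is a tuple $N=(N_0,\dots,N_K)$ of non-negative integers such that $|N_0-h/2|\le h^{2/3}$, and such that $N_1,\dots,N_K$ are at most $K^2$ and include both a zero and a non-zero value. The number $Q$ of patterns is at most $3h^{2/3}(K^2+1)^K\le h^{3/4}$. For a pattern $N$, let $l_N$ be the least $k\ge1$ with $N_k=0$, and let
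$$d_N=\sum_{k=0}^K N_k\,\gamma_k\odot\gamma_k .$$
Then $d_N$ is strictly positive, $d_N(1)=d_N(2)$, and
$$\frac{d_N(1)}{d_N(3)}=1+\frac1{R^2N_0}\sum_{k=1}^K N_km^{2k}.$$

Suppose that $N$ and $N'$ give the same ratio. Then $\sum_{k\ge1}N_kN_0'm^{2k}=\sum_{k\ge1}N'_kN_0m^{2k}$. All the coefficients are at most $K^2h<m^2$, so $N_kN'_0=N'_kN_0$ for each $k\ge1$. Hence
$$|N_k-N_k'|\,N_0'=N_k'\,|N_0-N_0'|\le2K^2h^{2/3}<N_0',$$
so $N_k=N_k'$. One of these values is non-zero, which gives $N_0=N_0'$ too. Distinct patterns thus have distinct ratios, and Lemmas 3 and 4 supply vectors $\kappa\mu_N$.

*The distribution.* Form $q$ disjoint blocks of six features, with any remaining features identically zero. To draw from $P$, choose a block uniformly. Place in it $\gamma_0$ with probability $\frac12$, or one of $\gamma_1,\dots,\gamma_K$ with probability $t/h$ each. Share the remaining probability, which is at least $\frac14$, equally among the $\kappa\mu_N$. Coordinates outside the block are zero. Lemma 3(iii), applied in each block, shows that $P$ is consistent.

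*Good blocks.* Call a block *good* if every $\kappa\mu_N$ is drawn in it, and the counts of $\gamma_0,\dots,\gamma_K$ in it form a pattern. A given block can fail to be good in five ways.

- Some $\kappa\mu_N$ is missing. This has probability at most $Qe^{-h/(4Q)}\le h^{3/4}e^{-h^{1/4}/4}$.
- $|N_0-h/2|>h^{2/3}$. This has probability at most $h^{-1/3}$, by Chebyshev's inequality.
- Some $N_k$ with $k\ge1$ exceeds $K^2$. This has probability at most $t/K$, by Markov's inequality.
- All of $N_1,\dots,N_K$ are zero. This has probability at most $e^{-Kt}$.
- None of them is zero. This has probability at most $K^{-1/2}$, by Lemma 5.

For large $h$ the total is at most $1/20$. By Markov's inequality, at least $q/2$ blocks are good with probability at least $0.9$.

*The error.* The objective and the constraints both separate across blocks. In a good block with pattern $N$, the vector of variances is proportional to $d_N$ plus at most $m$ terms $\kappa^2\mu_{N'}\odot\mu_{N'}$. By Lemma 4, $\hat w$ errs on that block's copy of $\gamma_{l_N}$, which has probability $t/m$. So $\mathrm{err}(\hat w)\ge qt/(2m)$, as required. □

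The effect does not require heavy tails. Take $n=6$ and let $R$ be very large. Then no feature value lies more than $\sqrt2$ standard deviations from its mean. When the block is good, the six sample standard deviations also agree to within a factor as close to $1$ as we like. Yet omitting this almost uniform rescaling reduces the expected error to at most $6/(m+1)$.

### 3.3 Allowing All Rescalings

The same lemmas show that the rescale-optimal vectors can be as unreliable as the set of all consistent vectors. For that larger set, part (i) below is due to Kontorovich and Larsen [2026], and the failure of unanimous prediction in part (ii) is due to El-Yaniv and Wiener [2010].

**Theorem 2** *Let $n\ge6$.*

*(i) For $m\ge Cn$ there is a consistent $P$ such that, with probability at least $0.9$, some rescale-optimal vector has error at least $c\frac nm\ln\frac mn$.*

*(ii) For every $m\geq1$ there is a consistent $P$ such that, for independent $S\sim P^m$ and $(\alpha,\beta)\sim P$, the probability that $\alpha\not\gg_S\beta$ is at least $1/16$.*

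**Proof:** In both parts, apply Lemmas 3 and 4 with $Q=K$, $d_p=(p,p,1,1,1,1)$ and $l_p=p$.

(i): Use the blocks of Theorem 1, now with $K=\lfloor\sqrt h\rfloor$ and $t=\frac14\ln K$. Within a block, give each of $\gamma_1,\dots,\gamma_K$ probability $t/h$, and share the rest equally among the $\kappa\mu_p$. Except with probability $Ke^{-h/(2K)}+K^{-1/2}\le1/20$, a given block contains every $\kappa\mu_p$ and misses some $\gamma_l$ with $l\ge1$. Using the scaling $d_l$ on that block produces an error on $\gamma_l$. As before, the error is at least $qt/(2m)$ with probability at least $0.9$.

(ii): Use one block, with $K=m$, and let $P$ be uniform on $\gamma_1,\dots,\gamma_m,\kappa\mu_1,\dots,\kappa\mu_m$. With probability $\frac12$ the new comparison is some $\gamma_p$. The sample contains $\kappa\mu_p$ but not $\gamma_p$ with probability
$$\Big(1-\frac1{2m}\Big)^m-\Big(1-\frac1m\Big)^m\ge\frac12-\frac1e>\frac18 .$$
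In that case $w(S,d_p)\cdot\gamma_p<0$. □

## 4 Sums Hide Most of Their Terms

One might try to strengthen Theorem 1 by storing more information in the variances. Indeed, the exact value of a sum can identify every one of its terms. We show that a test of limited algebraic complexity can extract very little of this information.

For positive integers $r$ and $s$, let $\mathcal E=\mathcal E(r,s)$ be the class of subsets of $\mathbb R^r$ whose membership is determined by the signs of at most $s$ polynomials of degree at most $s$. This class is closed under translation and complementation. By Fact 1 in the appendix,
$$\text{any $J$ sets in $\mathcal E$ have at most }(50Js^2)^r\text{ membership patterns.}\tag{1}$$

**Theorem 3** *Let $Y$ be a finitely supported random vector in $\mathbb R^r$, let $\xi$ be the sum of $N\ge1$ independent copies of $Y$, and let $0<\eta\le\frac12$. There exist $y_0\in\mathbb R^r$ and a set $H_0$ with*
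$$\Pr(Y\in H_0)\le C\,\frac rN\,\ln\frac1\eta\,\ln\frac{Nrs}\eta$$
*such that, for every $y\notin H_0$ in the support of $Y$ and every $E\in\mathcal E(r,s)$,*
$$\Pr(\xi\in E)\le2\Pr(\xi+y-y_0\in E)+\eta .$$

The conclusion has the form of a noiseless privacy guarantee [Bhaskar *et al.*, 2011]. Exceptional sets of probability $\mathrm{polylog}(N)/N$ also arise in Arak's structure theory for sums [Arak and Zaitsev, 1988], though we do not use that theory.

The proof extracts a fair coin from each of several groups of terms, in the manner of Mineka [1973]. The coins then act as binomial noise, as in [Dwork *et al.*, 2006]. Exact extraction is impossible in general, so we ask only for a version that $\mathcal E$ cannot distinguish from the truth. We obtain it by a minimax and sampling argument of the kind used by Reingold *et al.* [2008] and Moran and Yehudayoff [2016].

Set
$$L=\lceil72\ln(2/\eta)\rceil,\qquad\theta=\frac{\eta}{6L},\qquad b=\lfloor N/L\rfloor,\qquad J=\lceil320rs/\theta^2\rceil^2 .$$
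Let $\nu$ be the law of the sum of $b$ independent copies of $Y$, and let $\Omega$ be its finite support. For a measure $\rho$, write $\rho^v$ for its translate by $v$, so that $\rho^v(A)=\rho(A-v)$.

**Definition 2 (absorbed)** *For $v\in\mathbb R^r$, let $\mathcal B_v$ be the set of laws $\frac12\rho'+\frac14\rho+\frac14\rho^v$, where $\rho$ and $\rho'$ are probability measures on $\Omega$. We say that $v$ is absorbed if some $\tilde\nu\in\mathcal B_v$ satisfies $|\tilde\nu(E)-\nu(E)|\le\theta$ for all $E\in\mathcal E$.*

The proof of Theorem 3 uses three lemmas.

**Lemma 6** *If $v$ is absorbed, then $\Pr(\xi\in E)\le2\Pr(\xi+v\in E)+\eta$ for all $E\in\mathcal E$.*

**Proof:** Write $\xi$ as the sum of $L$ independent vectors with law $\nu$ and an independent remainder. Replace these $L$ vectors, one at a time, by independent vectors with law $\tilde\nu$, and call the result $\tilde\xi$. Since $\mathcal E$ is closed under translation, each replacement changes the probability of any set in $\mathcal E$ by at most $\theta$.

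A draw from $\tilde\nu$ can be made as follows. With probability $\frac12$, draw from $\rho'$. Otherwise draw from $\rho$, toss a fair coin, and add $v$ if it lands heads. Let $T$ be the total number of coins tossed and $U$ the number of heads. Conditional on everything except the outcomes of these coins, $\tilde\xi=W+Uv$, where $W$ and $T$ are fixed and $U$ is binomial with parameters $T$ and $\frac12$.

If $3j>T$, then $\binom Tj\le2\binom T{j-1}$. Summing over those $j$ with $W+jv\in E$, and removing the conditioning, gives
$$\Pr(\tilde\xi\in E)\le2\Pr(\tilde\xi+v\in E)+\Pr(3U\le T).$$
Now $3U-T$ is a sum of $L$ independent variables in $[-1,2]$, each with mean $\frac14$. By Hoeffding's inequality, the last term is at most $e^{-L/72}\le\eta/2$. Passing back from $\tilde\xi$ to $\xi$ on both sides costs at most $3L\theta=\eta/2$. □

**Lemma 7** *If $v$ is not absorbed, then there is a Boolean combination $A_v$ of $J$ sets in $\mathcal E$ such that $\nu^v(A_v)-\nu(A_v)>\frac12$.*

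**Proof:** Since $\mathcal E$ is closed under complementation, each $\tilde\nu\in\mathcal B_v$ has some $E\in\mathcal E$ with $\tilde\nu(E)-\nu(E)>\theta$. The set $\mathcal B_v$ is a compact convex set of laws on the finite set $\Omega\cup(\Omega+v)$, on which $\mathcal E$ has finitely many traces. By the minimax theorem, there is a convex combination $\phi$ of indicators of sets in $\mathcal E$ such that
$$\int\phi\,d\tilde\nu-\int\phi\,d\nu>\theta\qquad\text{for all }\tilde\nu\in\mathcal B_v .$$

Draw $J$ sets independently according to the weights of this combination, and let $\psi$ be the average of their indicators. Regard each point $z$ as the function $E\mapsto\mathbf 1[z\in E]$. Then (1), Fact 2 and the inequality $\ln x\le\sqrt x$ give
$$\mathbb E\sup_z|\psi(z)-\phi(z)|\le2\sqrt{\frac{2r\ln(100Js^2)}J}\le2\sqrt{\frac{20rs}{\sqrt J}}\le\frac\theta2 .$$
Fix $J$ sets for which the supremum is at most $\theta/2$. Then $\int\psi\,d\tilde\nu>\int\psi\,d\nu$ for all $\tilde\nu\in\mathcal B_v$. These sets generate a partition of $\mathbb R^r$ into cells, on each of which $\psi$ is constant. Hence no member of $\mathcal B_v$ agrees with $\nu$ on every cell.

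For a cell $A$, let $o_A=\min(\nu(A),\nu^v(A))$, and let $o=\sum_Ao_A$. Suppose that $o\ge\frac12$. For $z\in\Omega$, with $A$ the cell containing $z+v$, define
$$\rho(z)=\nu(z)\,\frac{o_A}{o\,\nu^v(A)} .$$
Then $\rho\le2\nu$, and $\rho^v(A)=o_A/o\le2\nu(A)$ for every cell. In particular, $\rho$ is a probability measure. The numbers $\nu(A)-\frac14\rho(A)-\frac14\rho^v(A)$ are non-negative, sum to $\frac12$, and vanish on cells that miss $\Omega$. They therefore equal $\frac12\rho'(A)$ for some probability measure $\rho'$ on $\Omega$. This gives a member of $\mathcal B_v$ that agrees with $\nu$ on every cell, a contradiction.

So $o<\frac12$. Let $A_v$ be the union of the cells with $\nu^v(A)>\nu(A)$. Then $\nu^v(A_v)-\nu(A_v)=1-o>\frac12$. □

**Lemma 8** *Let $Y'$ be an independent copy of $Y$, and let $\Pi=(50(b+1)Js^2)^r$. The probability $p$ that $Y-Y'$ is not absorbed is at most $32\ln\Pi/(b+1)$.*

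**Proof:** For $i=0,\dots,b$, take copies $Y_i,Y_i'$ of $Y$ and uniform signs $\sigma_i$, all independent. Let $Z$ be the sum whose $i$th term is $Y_i$ if $\sigma_i=1$, and $Y_i'$ otherwise. Let $I$ be the set of $i$ for which $v_i=Y_i-Y_i'$ is not absorbed. Define
$$X=\sum_{i\in I}\sigma_i\,\mathbf 1[Z\in A_{v_i}+Y_i'] .$$
Given $Y_i$, $Y_i'$ and $\sigma_i$, the sum of the other $b$ terms of $Z$ has law $\nu$. So, given $Y_i$ and $Y_i'$ with $i\in I$, the $i$th term of $X$ has mean
$$\tfrac12\big(\nu^{v_i}(A_{v_i})-\nu(A_{v_i})\big)>\tfrac14 .$$
Hence $\mathbb EX\ge(b+1)p/4$.

Now condition on all the $Y_i$ and $Y_i'$. By (1), the vector $(\mathbf 1[z\in A_{v_i}+Y_i'])_{i\in I}$ takes at most $\Pi$ values as $z$ varies. The variable $X$ is at most the largest dot product of $(\sigma_i)_{i\in I}$ with one of these values. Fact 2 bounds its conditional mean by $\sqrt{2|I|\ln\Pi}$. Jensen's inequality then gives
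$$(b+1)p/4\le\sqrt{2(b+1)p\ln\Pi},$$
which rearranges to the result. □

**Proof of Theorem 3:** By averaging, there is a $y_0$ such that $Y-y_0$ fails to be absorbed with probability at most $p$. Let $H_0$ consist of the $y$ in the support for which $y-y_0$ is not absorbed. Lemma 6 gives the required inequality for all other $y$. The bound on $\Pr(Y\in H_0)$ follows from Lemma 8, because $b+1>N/L$, $L\le C\ln(1/\eta)$ and $\ln\Pi\le Cr\ln(Nrs/\eta)$. □

## 5 The Upper Bound for Sum-Based Rules

Theorem 3 lets us act as if the test comparisons had been included when the scaling was computed, which restores exchangeability. This works outside a small exceptional set, which we treat separately.

### 5.1 Two Lemmas

We first check that the relevant events lie in a class $\mathcal E(r,s)$.

**Lemma 9** *Fix a sum-based rule of size $r$, a consistent sample $S$ of length at most $m$, and comparisons $x_1,\dots,x_k$, where $n,k\le m$. The set of $z$ such that all of $x_1,\dots,x_k$ violate $w(S,d_z)$ belongs to $\mathcal E(r,s)$, with $s=r(2m+2)^{n+2}$.*

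**Proof:** The signs of $g_1(z),\dots,g_n(z)$ select one of $2^n$ polynomial formulae for $d_z$. Fix a formula, and one of the at most $(m+1)^n$ sets $B$ of positions with linearly independent input vectors. Consider the equations
$$d_z\odot w=\sum_{i\in B}t_i\lambda_i,\qquad w\cdot\lambda_i=1\quad(i\in B).$$
They form a square linear system in $w$ and the $t_i$, which is non-singular whenever $d_z$ is strictly positive. Only $n$ of its coefficients depend on $z$. By Cramer's rule, each $t_i$ and each $w\cdot\lambda-1$ is a ratio of polynomials in $z$ of degree at most $nr$, with a common denominator.

The signs of at most $n+2m+1$ polynomials therefore determine whether $B$ is a basis and, if it is, which of the $x_i$ are violators. By Lemma 1, some $B$ is a basis. In total we have used at most $n+2^n(m+1)^n(n+2m+1)\le s$ polynomials, of degree at most $nr\le s$. □

The second lemma is the usual double sampling bound [Blumer *et al.*, 1989], restricted to a fixed set.

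**Lemma 10** *Let $P$ be finitely supported, and let $H$ be a fixed set of comparisons. With probability at least $1-\delta$ over $S\sim P^m$, every $w\in G(S)$ satisfies*
$$P\{x\in H:w\cdot\lambda(x)\le0\}\le\frac Cm\Big(n\ln\big(2+mP(H)\big)+\ln\frac1\delta\Big).$$

**Proof:** Let $\epsilon\ge8/m$. Suppose that one of the displayed sets has probability greater than $\epsilon$ and is missed by $S$. By Chebyshev's inequality, a second sample of size $m$ hits it at least $\epsilon m/2$ times with probability at least $\frac12$. Given the pooled sample, a fixed trace of at least that size lies wholly in the second half with probability at most $2^{-\epsilon m/2}$. The failure probability is thus at most $2^{1-\epsilon m/2}$ times the expected number of traces, over all $w\in\mathbb R^n$.

Let $U$ be the number of the $2m$ draws that lie in $H$. Homogeneous halfspaces have VC dimension $n$. By Sauer's lemma, the expected number of traces is at most
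$$\sum_{i=0}^n\mathbb E\binom Ui\le\sum_{i=0}^n\frac{(2mP(H))^i}{i!}\le\big(1+2mP(H)\big)^n .$$
Solving for $\epsilon$ gives the result. □

### 5.2 The Error Bound

The proof below bounds a high moment of the error by counting deleted sets. Hanneke and Kontorovich [2026] use this device for a fixed scaling.

**Theorem 4** *Consider any sum-based rule of size $r$, any consistent $P$, $m\ge3$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim P^m$, the learned vector $\hat w=w(S,d_{F(S)})$ satisfies*
$$\mathrm{err}(\hat w)\le\frac Cm\Big(n\ln(2nr\ln m)+\ln\frac1\delta\Big).$$

**Proof:** Assume first that $P$ is finitely supported. Let $k=2n+2+\lceil\log_2(1/\delta)\rceil$. We may assume $k\le m$, since otherwise the bound exceeds $1$ for a suitable $C$. Let $N=\lfloor m/(n+1)\rfloor$, so that $m/(2n+2)\le N\le m/2$.

*The exceptional set.* Apply Theorem 3 to $Y=f(x)$ with $x\sim P$, taking $\eta=m^{-k}$ and $s$ as in Lemma 9. Let $H=\{x:f(x)\in H_0\}$. Since $\ln(Nrs/\eta)\le C(k\ln m+\ln r)$, we have
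$$mP(H)\le C(nrk\ln m)^2.\tag{2}$$
For a weight vector $w$, put $e(w)=P\{x\notin H: x\text{ violates }w\}$.

*An auxiliary learner.* Let $S'\sim P^{m-N}$, and let $\xi$ be an independent sum of $N$ independent copies of $Y$. Define $w'=w(S',d_{F(S')+\xi})$. Take further independent draws $x_1,\dots,x_k$ from $P$. Then $\mathbb E[e(w')^k]$ is the probability that all the $x_i$ lie outside $H$ and violate $w'$.

Condition on $S'$ and on $x_1,\dots,x_k\notin H$, and let $E$ be the set that Lemma 9 gives for them. Let $T$ be $S'$ followed by $x_1,\dots,x_k$. Applying Theorem 3 to $k$ successive translates of $E$, with the shifts $f(x_i)-y_0$, gives
$$\Pr\big(F(S')+\xi\in E\big)\le2^k\Pr\big(F(T)-ky_0+\xi\in E\big)+2^k\eta .$$
Write $z=F(T)-ky_0+\xi$. Averaging, and dropping the requirement $x_i\notin H$ on the right, we obtain
$$\mathbb E[e(w')^k]\le2^k\Pr\big(x_1,\dots,x_k\text{ all violate }w(S',d_z)\big)+(2/m)^k .$$

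The vector $z$ is unchanged by permutations of $T$. Condition on $\xi$ and on $T$ up to order. Then $d_z$ is fixed, and the $x_i$ form a uniformly random $k$-subset of the terms of $T$. By Lemma 2, the last probability is at most
$$2^{n+k}\Big/\binom{m-N+k}k\le2^{n+k}(2k/m)^k .$$
Thus $\mathbb E[e(w')^k]\le2^{n+1}(8k/m)^k$, and Markov's inequality gives
$$\Pr\big(e(w')>16k/m\big)\le2^{n+1-k}.\tag{3}$$

*Returning to $\hat w$.* Fix $n+1$ disjoint sets $I_0,\dots,I_n$ of $N$ positions in $S$, and let $w_a=w(S-I_a,d_{F(S)})$. Each $w_a$ has the same distribution as $w'$, with the comparisons in $I_a$ supplying $\xi$. A basis for $\hat w$ has at most $n$ elements, so it avoids some $I_a$, and then $\hat w=w_a$. By (3),
$$\Pr\big(e(\hat w)>16k/m\big)\le(n+1)2^{n+1-k}\le\delta/2 .$$

The error of $\hat w$ outside $H$ is at most $e(\hat w)$. The set $H$ does not depend on $S$, so Lemma 10, applied with $\delta/2$, bounds the error inside $H$. Using (2), with probability at least $1-\delta$,
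$$\mathrm{err}(\hat w)\le\frac{16k}m+\frac Cm\Big(n\ln(2nrk\ln m)+\ln\frac2\delta\Big).$$
Since $n\ln k\le n\ln n+k$, this is the stated bound.

*General $P$.* Let $P_M$ be the empirical distribution of $M$ independent draws from $P$. It is almost surely consistent, so the bound holds for it. Draw $S$ from $P_M$ by choosing $m$ uniform indices. As $M\to\infty$, the indices are distinct with probability tending to $1$. Given distinct indices, $S$ has law $P^m$ and is independent of the other $M-m$ draws. The difference between the errors of $\hat w$ under $P_M$ and under $P$ therefore tends to zero in probability, and the bound passes to $P$. □

Integrating over $\delta$ with $r=2n$, and using Theorem 1, answers the question posed in the introduction.

**Corollary 1** *For $n\ge6$ and $m\ge Cn$, the vector $\hat w$ learned with standardisation satisfies*
$$c\,\frac nm\ln\ln\frac mn\ \le\ \sup_P\ \mathbb E[\mathrm{err}(\hat w)]\ \le\ C\,\frac nm\,(\ln\ln m+\ln n),$$
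*where the supremum is over consistent distributions. If also $m\ge2^n$, both sides have order $(n\ln\ln m)/m$, with universal constants.*

## 6 Discussion

The range rule and standardisation both remove the dependence on units, but they have different worst-case learning rates. A range is fixed by two observations, whereas a variance can record many. The maximum margin computation can recover only polylogarithmically many of these, and a choice among that many possible mistakes costs a factor of $\log\log m$. Taking $\lambda$ to be a feature vector multiplied by its label gives the same bounds for homogeneous hard-margin classification with root mean square scaling.

The distributions in the lower bounds depend on $m$ and are finely tuned. They limit the guarantees that can be proved, and should not be read as predictions for typical data.

Two gaps remain. We have not determined whether the term $\ln n$ in Corollary 1 is needed, which matters when $n$ exceeds every fixed power of $\log m$. Nor have we found the least number of features for which standardisation is suboptimal. For $n\le2$, all consistent vectors achieve the rate $1/m$ [Kontorovich and Larsen, 2026], so this number lies between three and six. It would also be interesting to analyse quantile-based scalings, and soft-margin learning from inconsistent inputs.

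## Appendix

We use the following standard results.

**Fact 1** (see [Matoušek, 2002, Theorem 6.2.1]) *For $a,D\ge1$, any $a$ real polynomials of degree at most $D$ in $r$ variables realise at most $(50Da)^r$ sign vectors in $\{-,0,+\}^a$.*

**Fact 2** (see [Boucheron *et al.*, 2005, Section 3]) *If $\sigma$ is a vector of independent uniform signs, and $U$ is a finite set of vectors of norm at most $\varrho$, then $\mathbb E\max_{u\in U}\sigma\cdot u\le\varrho\sqrt{2\ln|U|}$. Consequently, suppose that a class of $\{0,1\}$-valued functions has at most $\Pi$ restrictions to any $J$ points. Then, for $J$ independent draws from a distribution, the expected largest absolute difference between empirical and true means is at most $2\sqrt{2\ln(2\Pi)/J}$.*
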